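# Online Semi-Supervised Learning on the Full Graph in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to predict with the harmonic solution while the similarity graph grows. Existing online learners save time by quantizing the data or by restricting the graph. We prove that neither is necessary. On any weighted graph built by a fixed stream of $m$ operations, and with or without regularization, every prediction can be computed to additive error $\varepsilon$ in amortized time $\varepsilon^{-2}m^{o(1)}$. Earlier dynamic Laplacian algorithms approximate energies, which need not determine even the sign of a prediction. Our algorithm maintains tiny random graphs and removes the bias of their harmonic solutions by extrapolation. The maximum principle then bounds the variance. The same method gives incremental effective resistances in time $\varepsilon^{-2}m^{o(1)}$. Under the online matrix-vector conjecture, the exponent of $1/\varepsilon$ for harmonic predictions cannot be smaller than one.

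## 1 INTRODUCTION

Graph-based semi-supervised learning (SSL) spreads a few labels over many examples along the edges of a similarity graph. Its standard tool is the harmonic solution (HS), in which each unlabeled vertex takes the weighted average of the values of its neighbors (Zhu, Ghahramani, & Lafferty, 2003).

In online SSL, the examples arrive one by one and each needs an immediate prediction. A single example can change the HS everywhere, and solving again takes at least linear time per step. We ask whether a learner can use the whole graph and still spend almost constant time per step.

Valko, Kveton, Huang, and Ting (2010) obtain a constant cost per step by replacing the examples with a fixed number of centroids. Their analysis assumes a low-dimensional manifold and lets the regularizer grow with the stream, which shrinks all solutions toward zero. Calandriello, Lazaric, Valko, and Koutis (2016) sparsify the edges, but still solve a system over all vertices. Wagner, Guha, Kasiviswanathan, and Mishra (2018) eliminate old vertices exactly, on graphs whose unlabeled examples are adjacent only when they arrive close in time.

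A related line of work maintains Laplacian systems under updates. Durfee, Gao, Goranci, and Peng (2019) give access to a solution that is accurate in the energy norm, in time $\tilde O(n^{11/12}\varepsilon^{-5})$ per operation on unweighted $n$-vertex graphs of bounded degree. Chen, Goranci, Henzinger, Peng, and Saranurak (2020) maintain effective resistances in time $n^{2/3+o(1)}\varepsilon^{-O(1)}$. The closest work is the recent preprint arXiv:2612.24247. It maintains effective resistances under insertions in time $n^{o(1)}$ for $\varepsilon\ge1/\mathrm{polylog}\,n$. It uses a hierarchy of sparsified Schur complements in which each level passes on $\mathrm{poly}(\log n,1/\varepsilon)$ changes per update.

Two obstacles separate these results from online SSL. First, energies do not determine predictions. Join two oppositely labeled vertices by an edge of weight $W$, and attach an unlabeled vertex to one of them by a unit edge. The two possible Laplacians agree spectrally up to a factor $1+O(W^{-1/2})$, yet their predictions are $+1$ and $-1$. Second, the factors $\mathrm{poly}(1/\varepsilon)$ multiply across the levels. This is costly for the regularized HS, whose values are often small.

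We overcome both obstacles by building an almost *unbiased* estimator. Each level of our hierarchy is sampled at a rate that does not depend on $\varepsilon$. The expected HS of the sample is very close to a low-degree polynomial in the inverse of this rate, so we can extrapolate to infinite rate. Every sampled HS lies in $[-1,1]$, so averaging independent copies gives pointwise accuracy at the Monte Carlo rate.

Extrapolation in the sample size is the generalized jackknife (Schucany, Gray, & Owen, 1971). Well-conditioned extrapolation appears in Hamiltonian simulation (Low, Kliuchnikov, & Wiebe, 2019), and the bias of sketched inverses was studied by Dereziński, Liao, Dobriban, and Mahoney (2021). The existence of a hierarchy with few changes per level is due to arXiv:2612.24247. We construct one in full because we need two specific properties. Each level must be a Poisson sample with exactly the right mean, and its vertex set must not depend on its sampling rate.

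Section 2 states the main theorem and Section 3 describes the algorithm. Section 4 analyzes it, and Section 5 proves the lower bound.

We use the following notation. The stream has $m$ operations, where $m$ is known and large, and $\lambda=\lceil\log_2m\rceil$. A quantity is *negligible* if it is $m^{-\omega(1)}$, and *w.h.p.* means except with negligible probability. An edge $e$ has weight $w_e$ and length $r_e=1/w_e$, and $d_v$ is the weighted degree of $v$. Real arithmetic, $\exp$, $\log$, and drawing a uniform real number take unit time.

## 2 REGULARIZED HARMONIC SOLUTION

Fix a constant $C\ge1$ and a regularizer $\gamma_g\in[0,m^C]$. The graph is initially empty. Each operation does one of the following:

- adds a vertex;
- adds an edge with weight in $[m^{-C},m^C]$;
- gives an unlabeled vertex $v$ a label $y_v\in\{-1,1\}$;
- queries a vertex.

Thus an example that arrives with $p$ neighbors and needs a prediction takes $p+2$ operations. With $L$ denoting the Laplacian at time $t$, the regularized HS is

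$$\ell[t]=\arg\min_\ell\ \ell^{\mathsf T}(L+\gamma_gI)\ell\quad\text{s.t. }\ell_v=y_v\text{ for all labeled }v.$$

It is taken to be zero on components without labels.

**Theorem 1.** *For every $\varepsilon\in[1/m,1]$, there is a randomized online algorithm that processes any fixed stream of $m$ operations in expected total time*

$$m\,\varepsilon^{-2}\exp\!\big(O(\sqrt{\log m\,\log\log m})\big).$$

*W.h.p., its answer to every query $x$ at every time $t$ is within $\varepsilon$ of $\ell_x[t]$. The same time bound holds for $(1\pm\varepsilon)$-approximate effective resistance queries between any two connected vertices.*

We first turn the stream into a connected network $G^0_t$. Let $\Gamma=m^{C+4}$. Start with two *poles* $\oplus$ and $\ominus$ joined by a unit edge. Join every new vertex to each pole with weight $(\gamma_g+1/\Gamma)/2$. When a vertex is labeled, add $\Gamma$ to the weight of its edge to the pole of that sign.

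The *potential* $h$ of a network equals $1$ at $\oplus$, equals $-1$ at $\ominus$, and is harmonic elsewhere. By the maximum principle, $|h|\le1$.

**Proposition 1.** *The potential of $G^0_t$ satisfies $|h(x)-\ell_x[t]|\le2/m^2$. If $\gamma_g=0$ and there are no labels, adding the poles changes each finite effective resistance by a relative amount of at most $1/m^2$.*

**Proof:** Let $\ell'$ be the HS with regularizer $\gamma_g+1/\Gamma$. Both $\ell$ and $\ell'$ vanish on components without labels. On the unlabeled vertices $F$ of any other component,

$$\ell_F-\ell'_F=\Gamma^{-1}(L_{FF}+\gamma_gI)^{-1}\ell'_F .$$

The entries of this inverse are nonnegative and at most the largest resistance to the labeled set, which is at most $m^{C+1}$. Hence $\|\ell-\ell'\|_\infty\le m^{-2}$.

At a labeled vertex $v$, the weights other than $\Gamma$ sum to at most $3m^{C+1}$, so $|h(v)-y_v|\le6m^{-3}$. At unlabeled vertices, $h$ and $\ell'$ satisfy the same equations. The maximum principle gives $\|h-\ell'\|_\infty\le m^{-2}$.

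For the second claim, take the optimal $[0,1]$-valued voltage between two connected vertices and extend it by zero. This shows that their effective conductance, which is at least $m^{-C-1}$, grows by at most $m/\Gamma$. ∎

We need some standard facts about networks (Lyons & Peres, 2016; Durfee et al., 2019). The effective resistance $R$ is a metric, is bounded by path lengths, and does not increase when weights increase. Foster's identity says that $\sum_ew_eR(e)$ equals the number of vertices minus one.

The *Schur complement* $\mathrm{SC}(G,T)$ is the Laplacian on a set $T$ of *terminals* whose quadratic form is the least energy of an extension to $G$. It is monotone in the semidefinite order and can be taken in stages. It preserves the resistances on $T$, and also the potential if $T$ contains the poles.

For a walk $\pi=(v_0,e_1,\dots,e_q,v_q)$ with $q\ge1$, put

$$w(\pi)=\frac{\prod_{i=1}^q w_{e_i}}{\prod_{i=1}^{q-1}d_{v_i}},\qquad|\pi|=\sum_{i=1}^qr_{e_i}.$$

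An *excursion* is a walk that has both ends in $T$ and no interior vertex in $T$. For distinct $a,b\in T$, the weight of $ab$ in $\mathrm{SC}(G,T)$ is the sum of $w(\pi)$ over the excursions from $a$ to $b$.

## 3 ALGORITHM

One *copy* of the algorithm maintains graphs $G^0,\dots,G^D$. Level $i$ reads $G^i$ and produces $G^{i+1}$. Set

$$k=2^{\lceil\sqrt{\lambda\log_2\lambda}\,\rceil},\qquad M_0=3m,\qquad N_i=M_i/k,\qquad M_{i+1}=\lambda^{16}N_i .$$

Let $D$ be the first index with $M_D\le k^2$. Then

$$D=O\big(\sqrt{\lambda/\log\lambda}\big),\qquad\lambda^D=k^{O(1)},\qquad N_i>k\ \text{ for }i<D.\tag{1}$$

Parallel edges are merged by adding their weights. A *change* either resets the weight of one pair of vertices, which may be new, or names a queried vertex. Each operation causes at most two changes of $G^0$.

Level $i$ *restarts* when level $i-1$ does, and also when it has received more than $N_i$ changes since its last restart. The time between two restarts is a *phase*.

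The edge weights of $G^0_t$, and the resistances between its distinct vertices, lie in $[1/U_0,U_0]$ for some $U_0=m^{O(1)}$. Put $U=4\lambda^9U_0$. Section 4 shows that, w.h.p., each $G^i$ is connected and has at most $M_i$ edges. It also shows that its weights, resistances, and resistance estimates lie in $[1/U,U]$. We assume these properties in this section.

We now describe one phase of one level. Write $M=M_i$ and $N=N_i$. Let $G$ be the input at the start of the phase, $R$ its resistance metric, and $G_t$ the input at time $t$.

### 3.1 SAMPLING THE SCHUR COMPLEMENT

The phase begins by building an oracle $\tilde R$ with $R\le\tilde R\le2R$ on all pairs. For polynomially bounded weights, Spielman and Srivastava (2011) build such an oracle in expected time $M\lambda^{O(1)}$, with query time $\lambda^{O(1)}$ and success probability at least $2/3$. The median of $\lambda^2$ independent oracles is correct w.h.p., and we assume that it is.

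For $z>0$, a *$z$-walk* is a random walk on $G$ that dies with probability $1-e^{-zr_e}$ whenever it tries to cross an edge $e$. Equivalently, it continues as long as its length stays below an independent exponential variable of rate $z$.

A *thread* $\omega=(e,z,\alpha,\beta)$ consists of an oriented *root* edge $e=(u,v)$, a number $z>0$, and walks $\alpha$ from $u$ and $\beta$ from $v$. Its *path* is $\alpha$ reversed, then $e$, then $\beta$. We write $|\omega|$ for the length of this path. We define a measure $\nu$ on threads. For each oriented root, $z$ has density $\frac12e^{-zr_e}$, and $\alpha,\beta$ are independent $z$-walks. This is a variant of the edge-rooted walks of Durfee et al. (2019), in which killing replaces reweighting by length.

If both walks visit $T$, the first terminals $a$ and $b$ that they visit are the *ends* of the thread. A starting vertex counts as visited.

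A *sample of rate $K$* is a Poisson process of *points* $(\omega,\eta)$, with $\eta\in(0,U]$ and intensity $K\,d\nu\,d\eta$. A point is *active* for $T$ if its thread has ends $a,b$ and $\eta\le\tilde R(a,b)$. It then contributes an edge $ab$ of weight $1/(K\tilde R(a,b))$.

When the weight of a pair changes, both of its vertices become terminals. We discard the points rooted at that pair and copy its current weight to the output. The output $H_t$ has vertex set $T$ and consists of the copied edges and the contributions of the remaining active points.

**Proposition 2.** *Let $T$ be a fixed set that contains all changed pairs. Then the expected Laplacian of $H_t$ is $\mathrm{SC}(G_t,T)$.*

**Proof:** Fix a walk $\pi$ and a position $p$ in it. Multiplying the transition and survival probabilities, we find that the threads whose path contains $\pi$, with the root at position $p$, have measure

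$$\tfrac12\,w(\pi)\,r_{e_p}\,e^{-z|\pi|}\,dz.\tag{2}$$

Summing over $p$ and integrating over $z$ gives $w(\pi)/2$. The part of a thread between its ends is an excursion that contains the root. Counting both orientations, the measure of the threads with ends $\{a,b\}$ is therefore the weight of $ab$ in $\mathrm{SC}(G,T\cap V(G))$. The factor $K\tilde R(a,b)$ in the intensity of active points cancels against their weight.

If both vertices of an edge $e$ are terminals, the threads rooted at $e$ have exactly these ends and total measure $w_e$. Discarding them and copying the new weight changes the mean exactly as the update changes the Schur complement. ∎

We store only part of a sample. We generate the points with $\eta\le\lambda^2/z$. For each of their walks, we keep the *list* of its first $k'=k\lambda^2$ distinct vertices in order of first visit, or all of them if there are fewer. Ends are read from these lists. The initial terminals include a set $T_0$ that contains each vertex independently with probability $1/k$.

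**Lemma 1.** *For $K\le k^2$, the stored part of a sample can be generated in expected time $Mk^{O(1)}$. W.h.p., it gives all active points and their ends correctly for all $T\supseteq T_0$ simultaneously.*

**Proof:** The expected number of stored points is

$$K\sum_e\int_0^\infty e^{-zr_e}\min\{U,\lambda^2/z\}\,dz=O(KM\lambda^3).$$

We generate a list one new vertex at a time, as in Durfee et al. (2019) and van den Brand et al. (2022). Let $S$ be the visited set. A linear system of order $|S|$ gives the probability of dying inside $S$. It also gives, for each $v\in S$, the probability that the first attempt to leave $S$ is made from $v$. We sample this outcome, choose an edge from $v$ out of $S$ using prefix sums of the weights, and apply the killing rule to that edge. A list takes time $k^{O(1)}$.

An active point has $\eta\le2|\omega|$. If it was omitted, then $z|\omega|>\lambda^2/2$. The exponential description of $z$-walks gives $\mathbb E\,e^{z|\omega|/2}\le4e^{zr_e/2}$ for fixed $e$ and $z$. The expected number of points with $z|\omega|>\lambda^2/2$ is thus at most $8KUe^{-\lambda^2/4}\sum_ew_e$, which is negligible. Finally, a list of full length misses $T_0$ with probability at most $e^{-\lambda^2}$. ∎

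### 3.2 INCREMENTAL TERMINALS

A new terminal may move the ends of many threads. We prevent this by adding extra terminals. Say that a vertex *leads* a set $S$ in a list if it occurs there before every element of $S$. The next lemma adapts the center selection of Thorup and Zwick (2001).

**Lemma 2.** *Given $q>B\ge1$ lists, we can find in expected time $qk^{O(1)}$ a set $S$ of size $O(\lambda q/B)$ such that every vertex leads $S$ in at most $B$ lists. We call $S$ a blocker.*

**Proof:** Start with $S=\emptyset$, and let $W$ be the set of vertices that violate the condition. Add to $S$ a total of $p=\lceil4q/B\rceil$ independent uniform elements of $W$. In a given list, the $i$-th element of $W$ now leads $S$ with probability at most $(1-i/|W|)^p$. These probabilities sum to at most $|W|/p$.

The expected number of remaining violators is therefore at most $q|W|/(pB)\le|W|/4$. With probability at least $1/2$, the set $W$ halves. Otherwise we undo the draw and repeat it. After $O(\lambda)$ successful draws, $W$ is empty. ∎

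Choosing terminals from the sample that defines $H_t$ would bias it. We therefore keep this *main* sample apart and draw an independent *pilot* sample of rate $\rho=k^2$. A pilot point *enlists* its two lists when it first becomes active. Pilot points are never discarded.

The enlisted lists are kept in a stack of blocks, as in the logarithmic method (Bentley & Saxe, 1980). A block of $q$ lists has *rank* $\lfloor\log_2q\rfloor$. With $B=\rho\lambda^5$, the procedure $\mathrm{Add}(S)$ is as follows.

1. Set $T\leftarrow T\cup S$. Form a block from the newly enlisted lists, and stop if there are none.
2. While the top of the stack has rank at most that of the new block, pop it and merge it into the new block. Then push the new block.
3. If this block has at most $B$ lists, stop. Otherwise let $S$ be its blocker and go to step 1.

The procedure terminates because each point enlists only once. Afterwards, every vertex leads $T$ in at most $B$ lists of each block.

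### 3.3 EXTRAPOLATION

For $j=1,\dots,\lambda$, define

$$K_j=\frac{\lambda^9}{j^2},\qquad c_j=\prod_{1\le i\le\lambda,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j+1}(\lambda!)^2}{(\lambda-j)!\,(\lambda+j)!}.$$

The last expression shows that $|c_j|\le2$. The $c_j$ are the Lagrange coefficients at zero for the nodes $1/K_j$. Hence

$$\sum_{j=1}^\lambda c_j\,P(1/K_j)=P(0)\quad\text{for every polynomial }P\text{ of degree below }\lambda.\tag{3}$$

Each level $i$ draws an independent uniform index $j_i$ once, and uses the rate $K_{j_i}$ for its main samples. The *multiplier* of the copy is

$$Z=\prod_{i<D}\lambda c_{j_i},\qquad|Z|\le(2\lambda)^D .$$

For a query $x$, let $\Phi(H)$ be the potential of $x$ in $H$. For a resistance query, let $\Phi(H)$ be the resistance in $H$, capped at $U$.

Figure 1 shows one step of one copy. If some $G^i$ is disconnected, has more than $M_i$ edges, or has a weight outside $[1/U,U]$, the levels from $i$ onward halt. We set $\Phi=0$ on disconnected or undefined graphs, and a halted copy answers zero. The learner averages the answers of $\lceil\varepsilon^{-2}\lambda^2(2\lambda)^{2D}\rceil$ independent copies.

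```
Inputs:
  the operation at time t
  graphs G^0, ..., G^D and the state of each level

Algorithm:
  apply the operation to G^0
  for i = 0, ..., D-1
    if t = 1 or level i must restart
      G <- G^i and build its resistance oracle
      draw T_0, a main sample, and a pilot sample
      empty T and the stack
      Add(T_0, the poles, and the queried vertices)
    else
      Add(the vertices of changed pairs and the queried vertices)
    update G^(i+1) so that it equals H_t

Outputs:
  Z * Phi(G^D), if the operation is a query
```

Figure 1: One copy of the online learner at time $t$.

## 4 THEORETICAL ANALYSIS

Let $X=Z\,\Phi(G^D_t)$ be the answer of one copy, and let $\hat\ell$ be the average over the copies. The error splits into three terms:

$$|\hat\ell-\ell_x[t]|\le|\Phi(G^0_t)-\ell_x[t]|+|\mathbb EX-\Phi(G^0_t)|+|\hat\ell-\mathbb EX|.\tag{4}$$

Proposition 1 bounds the first term. The second is the bias of the hierarchy, and the third is the sampling error.

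Call $G^i$ *valid* if, at all times, it has at most $M_i$ edges, its weights lie in $[1/U,U]$, and its Laplacian $L^i_t$ satisfies

$$(1-1/\lambda)^i\,\mathrm{SC}(G^0_t,V(G^i_t))\preceq L^i_t\preceq(1+1/\lambda)^i\,\mathrm{SC}(G^0_t,V(G^i_t)).\tag{5}$$

Clearly $G^0$ is valid. By (1), the factors in (5) lie in $[1/2,2]$. The resistances of a valid graph thus lie in $[1/(2U_0),2U_0]$. Since the weights of $G^0$ only increase, within a phase we have

$$R_{G_t}(a,b)\le4R(a,b)\quad\text{for all }a,b\in V(G).\tag{6}$$

No level influences an earlier one. In Sections 4.1 and 4.2, we condition on all randomness of the levels before $i$ and assume that $G^i$ is valid. The input and the phases of level $i$ are then fixed.

### 4.1 BOUNDING THE BIAS

**Proposition 3.** *Fix a time $t$ and let $A=\mathrm{SC}(G_t,T)$. W.h.p., the Laplacian of $H_t$ lies between $(1-1/\lambda)A$ and $(1+1/\lambda)A$. If there is a query at time $t$, then*

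$$\mathbb E\big[\lambda c_{j_i}\Phi(H_t)\big]-\Phi(G_t)$$

*is negligible.*

**Proof:** By Lemma 1 and $|\Phi|\le U$, we may use the complete main sample instead of its stored part. Condition on $\tilde R$ and $T$, which are independent of both $j_i$ and the main sample. Fix a rate $K\in[\lambda^7,\lambda^9]$ and put $\tau=1/K$.

For a pair $e$, let $Y_e$ be the Laplacian of a single edge on $e$ of weight $1/\tilde R(e)$. By Proposition 2, the Laplacian of $H_t$ is $A+\Delta$, where

$$\Delta=\sum_e(\tau n_e-\mu_e)Y_e,\qquad\sum_e\mu_eY_e\preceq A.$$

Here the $n_e$ are independent Poisson variables with means $\mu_e/\tau$. The numbers $\mu_e$ do not depend on $\tau$.

*Concentration.* Let a bar denote multiplication on both sides by the square root of the pseudoinverse of $A$, and put $\delta=\|\bar\Delta\|_2$. By (6), $\|\tau\bar Y_e\|_2\le4\tau\le\lambda^{-6}$. For independent random symmetric matrices $Q_e$, Tropp (2012, Lemma 3.4) proves that

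$$\mathbb E\operatorname{tr}\exp\Big(\sum_eQ_e\Big)\le\operatorname{tr}\exp\Big(\sum_e\log\mathbb E\,e^{Q_e}\Big).$$

We take $\theta=\pm\lambda^3$ and use $e^s-1-s\le s^2$ for $|s|\le1$. This gives

$$\mathbb E\operatorname{tr}e^{\theta\bar\Delta}\le\operatorname{tr}\exp\Big(\sum_e\frac{\mu_e}{\tau}\big(e^{\theta\tau\bar Y_e}-I-\theta\tau\bar Y_e\big)\Big)\le\operatorname{tr}\exp\Big(\sum_e\mu_e\bar Y_e\Big)\le3|T|.$$

Therefore $\mathbb E\,e^{\lambda^3\delta}\le6|T|$, and

$$\mathbb E\big[e^{\lambda\delta}\,\mathbb 1\{\delta>1/\lambda\}\big]\le6|T|\,e^{1-\lambda^2}.\tag{7}$$

This proves the first claim.

*Expansion.* Let $h$ be the potential of $A$, let $F$ be $T$ without the poles, and let $S=A_{FF}$. For $\delta<1$, the potential of $x$ in $A+\Delta$ equals

$$h(x)-\mathbf e_x^{\mathsf T}(S+\Delta_{FF})^{-1}(\Delta h)_F=h(x)-\zeta^{\mathsf T}(I+E)^{-1}\xi,$$

where $\zeta=S^{-1/2}\mathbf e_x$, $E=S^{-1/2}\Delta_{FF}S^{-1/2}$, and $\xi=S^{-1/2}(\Delta h)_F$. These satisfy

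$$\|\zeta\|_2^2\le R_{G_t}(x,\oplus)\le U,\qquad\|E\|_2\le\delta,\qquad\|\xi\|_2^2\le\delta^2h^{\mathsf T}Ah\le4U\delta^2 .$$

Similarly, a resistance in $A+\Delta$ has the form $\zeta^{\mathsf T}(I+\bar\Delta)^{-1}\zeta$ with $\|\zeta\|_2^2\le2U_0$. For both kinds of query, the Neumann series gives

$$\Phi(H_t)=\sum_{r\ge0}\Phi_r(\Delta)\qquad\text{when }\delta\le1/\lambda.$$

Here $\Phi_0=\Phi(G_t)$, and $\Phi_r$ is a homogeneous polynomial of degree $r$. The bound $|\Phi_r(\Delta)|\le2U\delta^r$ holds for every value of $\delta$.

Let $\Psi=\sum_{r<\lambda}\Phi_r(\Delta)$. If $\delta\le1/\lambda$, then $|\Phi(H_t)-\Psi|\le4U\lambda^{-\lambda}$. Otherwise, $|\Phi(H_t)-\Psi|\le3Ue^{\lambda\delta}$. By (7), the difference $\mathbb E\,\Phi(H_t)-\mathbb E\Psi$ is negligible.

*Extrapolation.* The variable $\tau n_e-\mu_e$ has mean zero, and its cumulant of order $r\ge2$ is $\mu_e\tau^{r-1}$. So its moment of order $r\ge1$ is a polynomial in $\tau$ of degree at most $r$, with no constant term. By independence, the same is true of $\mathbb E\,\Phi_r(\Delta)$.

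Thus $\mathbb E\Psi=P(\tau)$ for a polynomial $P$ of degree below $\lambda$ with $P(0)=\Phi(G_t)$. Averaging over the uniform index $j_i$ and applying (3) proves the second claim. ∎

### 4.2 BOUNDING THE NUMBER OF CHANGES

We first bound the measure of the points that can ever become active. Only terminals in $V(G)$ matter here. Let $s_T(\omega)$ be the largest $R(a,b)$ over terminals $a$ on $\alpha$ and $b$ on $\beta$, or zero if there is no such pair.

**Lemma 3.** *For every nonempty $T\subseteq V(G)$, we have $\int s_T\,d\nu=O(\lambda|T|)$.*

**Proof:** The threads with $z\le z_0=1/(MU)$ have measure at most $Mz_0$, so they contribute at most $1$.

For an excursion $\pi$, let $R(\pi)$ be the resistance between its ends. By the triangle inequality, $s_T(\omega)$ is at most the sum of $R(\pi)$ over all occurrences of excursions in the path of $\omega$. We count the occurrences of a fixed excursion $\pi$ that starts at $a$. By (2), those that contain the root have measure $w(\pi)/2$.

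An occurrence inside $\beta$ is preceded by a walk $\pi'$ that starts with the root $e$ and ends at $a$. By (2), such an occurrence has density

$$\tfrac12\,w(\pi)e^{-z|\pi|}\cdot r_e\cdot\frac{w(\pi')e^{-z|\pi'|}}{d_a}.$$

The last fraction is the probability that a $z$-walk from $a$ begins with the reversal of $\pi'$, whose final edge is $e$. Multiplying it by $r_e$ and summing over $\pi'$ gives the expected length of that $z$-walk, which is at most $1/z$. The occurrences inside $\beta$ with $z>z_0$ therefore have total measure at most

$$\tfrac12\,w(\pi)\int_{z_0}^\infty e^{-z/U}\,\frac{dz}z=O(\lambda)\,w(\pi).$$

The same holds for $\alpha$ by symmetry. Finally, Foster's identity for $\mathrm{SC}(G,T)$ gives $\sum_\pi w(\pi)R(\pi)=2(|T|-1)$. ∎

**Proposition 4.** *W.h.p., one phase of level $i$ sends at most $\lambda^{16}N$ changes to $G^{i+1}$, including the initial edges. The phase takes expected time $Mk^{O(1)}$.*

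**Proof:** A *schedule* $\sigma$ is a strictly increasing chain of nonempty subsets of $V(G)$. Let $|\sigma|$ be the size of its last set. There are at most $(2M+2)^s=e^{O(\lambda s)}$ schedules of size $s$.

For a stored point, let $f_\sigma$ be zero if the point is never active along $\sigma$. Otherwise, let $f_\sigma$ be one plus the number of steps after its first activation at which its ends move. Ends only move toward the front of a list, so $f_\sigma\le2k'$. Let $I(\sigma)=\int f_\sigma\,d\nu\,d\eta$. By Lemma 3 and $\tilde R\le2R$, the set $\{f_\sigma>0\}$ has measure at most $\lambda^2|\sigma|$.

We use the Chernoff bounds for the sum $V$ of a $[0,b]$-valued function over a Poisson process. They state that $\Pr(V\ge2\mu)\le e^{-\mu/(3b)}$ for $\mu\ge\mathbb EV$, and that $\Pr(V\le\mathbb EV/2)\le e^{-\mathbb EV/(8b)}$.

*The pilot represents all schedules.* We claim that, w.h.p., every schedule satisfies

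$$\sum_{\text{pilot}}\mathbb 1\{f_\sigma>0\}\le2\rho\lambda^2|\sigma|,\qquad I(\sigma)\le|\sigma|+\frac2\rho\sum_{\text{pilot}}f_\sigma.\tag{8}$$

The second inequality is trivial unless $I(\sigma)>|\sigma|$. For a fixed schedule, each inequality therefore fails with probability at most $\exp(-\rho|\sigma|/(16k'))$. Since $\rho/k'=k/\lambda^2$ exceeds every fixed power of $\lambda$, a union bound proves the claim.

*There are few terminals.* Now let $\sigma$ be the schedule produced by step 1 of $\mathrm{Add}$, and let $T$ be its last set. By (8), the number of enlisted lists is $q\le4\rho\lambda^2|T|$.

The blocks on the stack have distinct ranks, so there are $O(\lambda)$ of them. When a block is popped, its lists move to a block of larger rank. Each list thus takes part in $O(\lambda)$ blocker computations. By Lemma 2, all blockers together contain

$$O(\lambda^2q/B)=O(|T|/\lambda)$$

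vertices. The other terminals come from $T_0$, the poles, the queries, and the changed pairs. W.h.p., they number $O(N)$. It follows that $|T|=O(N)$.

*The pilot changes little.* Suppose that step 1 adds a set $S$. The first terminal of an enlisted list moves only if some vertex of $S\setminus T$ leads the current $T$ in that list. In each block this affects at most $B|S\setminus T|$ lists. The only exception is the top block when $S$ is its blocker, and there we count all of its lists. Summing over the phase,

$$\sum_{\text{pilot}}f_\sigma=O(\lambda q+\lambda B|T|)=O(\rho\lambda^6N).$$

By (8), $I(\sigma)=O(\lambda^6N)$.

*The main sample changes little.* The main sample is independent of $\sigma$ and has rate at most $\lambda^9$. Since $N>k$, the Chernoff bound gives $\sum_{\text{main}}f_\sigma=O(\lambda^{15}N)$ w.h.p. A point causes at most $2f_\sigma$ changes, one at each start and one at each end of a contribution. Copied weights and queries add at most $N+2$ changes. The total is below $\lambda^{16}N$.

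For the running time, we store with each vertex its occurrences in lists. Each occurrence is examined once, when the vertex becomes a terminal. Lemmas 1 and 2 bound the remaining work. ∎

### 4.3 BOUNDING THE TOTAL TIME AND ERROR

**Proof of Theorem 1:** Suppose that $G^i$ is valid. By Propositions 3 and 4 and a union bound over time, $G^{i+1}$ w.h.p. satisfies (5) and has at most $M_{i+1}$ edges. Each sampled contribution is at least $1/(4\lambda^9U_0)=1/U$, and so is each nonzero copied weight. No weight exceeds the inverse of the resistance across it. Thus $G^{i+1}$ is valid. By induction, all graphs are valid w.h.p.

*Time.* Level $0$ has at most $k+1$ phases. W.h.p., each phase of level $i$ sends at most $M_{i+1}=kN_{i+1}$ changes, so it contains at most $k+1$ phases of level $i+1$. Level $i$ therefore takes time

$$(2k)^{i+1}M_i\,k^{O(1)}=m\,(2\lambda^{16})^i\,k^{O(1)}=m\,k^{O(1)},$$

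where we used (1). The exceptional events contribute a negligible amount, because the halting rule keeps their cost polynomial. Each query is solved on $G^D$ by Gaussian elimination in time $k^{O(1)}$. There are $\varepsilon^{-2}k^{O(1)}$ copies, which gives the stated bound.

*Bias.* Let $Z_i=\prod_{r<i}\lambda c_{j_r}$. Both $Z_i$ and the validity of $G^i$ are determined by the levels before $i$. We condition on these levels and apply Proposition 3 when $G^i$ is valid. Since $|Z_i|$ and $|\Phi|$ are polynomially bounded, the difference

$$\mathbb E\big[Z_{i+1}\Phi(G^{i+1}_t)\big]-\mathbb E\big[Z_i\Phi(G^i_t)\big]$$

is negligible. Summing over $i$ shows that the second term of (4) is negligible.

*Sampling error.* The maximum principle on $G^D_t$ gives $|X|\le(2\lambda)^D$. By Hoeffding's inequality, the third term of (4) exceeds $\varepsilon/2$ with probability at most $2e^{-\lambda^2/8}$. Proposition 1 and a union bound over the queries complete the proof for the HS.

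*Resistances.* Run the algorithm with $\gamma_g=0$ and no labels. By (5), w.h.p. $\Phi(G^D_t)\le2\Phi(G^0_t)$ in every copy. Replacing $X$ by zero when this fails changes its mean by a negligible amount. The modified variable $X/\Phi(G^0_t)$ is bounded by $2(2\lambda)^D$ in absolute value. Its mean is negligibly far from $1$, because $\Phi(G^0_t)\ge1/U$. Hoeffding's inequality and Proposition 1 now give relative error $\varepsilon$. ∎

### 4.4 DISCUSSION

Theorem 1 assumes no manifold, spectral gap, or degree bound, and it allows $\gamma_g=0$. Suppose that each of $n$ examples arrives with $n^{o(1)}$ edges and $\varepsilon\ge n^{-o(1)}$. Then all $n$ online predictions take time $n^{1+o(1)}$ in total, almost the time needed to read the final graph. Finding the neighbors of an example is not included in this cost.

The stream must not depend on the random choices of the learner. This condition can be dropped under a margin assumption. Suppose that nature reacts to the predicted signs only, and that against the exact learner it always produces queries with $|\ell_x[t]|>\varepsilon$. Fix the random choices of nature and consider the stream that it plays against the exact learner. On this fixed stream, all our signs are exact w.h.p. By induction on time, the actual game then produces the same stream.

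The result is asymptotic, and the constants were not chosen for practical use. It also concerns time only, since the learner stores the whole graph.

## 5 LOWER BOUND

In the online matrix-vector (OMv) problem, we receive an $n\times n$ Boolean matrix and then $n$ Boolean vectors. Each Boolean product must be returned before the next vector arrives. The OMv conjecture states that, for every constant $\kappa>0$, no algorithm with error probability at most $1/3$ does this in time $O(n^{3-\kappa})$ (Henzinger, Krinninger, Nanongkai, & Saranurak, 2015).

**Theorem 2.** *Assume the OMv conjecture, and fix $c\in(0,1/2]$ and $\kappa\in(0,1)$. Let $\varepsilon=m^{-c}$. No algorithm answers all HS queries to within $\varepsilon$, with probability at least $2/3$, in total time $O(m\,\varepsilon^{-1+\kappa})$. This holds already for $\gamma_g=0$ and $C=2$.*

**Proof:** Let $b=3c/(1+c)\le1$ and $s=\lfloor n^b/4\rfloor$. Split the matrix into $s\times s$ blocks and the vectors into groups of $s$ consecutive vectors, padding with zeros. For each block and each group, we build a separate gadget.

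The gadget has a vertex for every row and every column, and a unit edge for every nonzero entry. Each column also has a pendant path of $s$ further vertices, with edge weights $16s^3$.

When the $p$-th vector of the group arrives, we label the $p$-th vertex from the far end of each path. The label is $+1$ if the corresponding coordinate is one, and $-1$ otherwise. We then query all rows.

The new label separates its column from the older labels on the path. It is joined to the column with conductance at least $16s^2$, while the other edges of the column have total weight at most $s$. The value of the column is thus within $1/(8s)$ of its new label.

A row without edges has product zero. The value of any other row is the average of at most $s$ column values. This average is at most $-1+1/(8s)$ if the Boolean product is zero, and at least $-1+15/(8s)$ otherwise. Accuracy $1/(4s)$ therefore reveals every block product.

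Each gadget uses $\Theta(s^2)$ operations, including $s^2$ queries. Hence $n^3/s\le m=O(n^3/s)$. Since $c(3-b)=b$, we have $\varepsilon=\Theta(1/s)$ and $\varepsilon\le n^{-b}\le1/(4s)$. The weights are at most $m^2$, and the stream does not depend on the answers. The assumed algorithm would solve OMv in time $O(ms^{1-\kappa})=O(n^{3-b\kappa})$. ∎

## 6 CONCLUSION

We have shown that the harmonic solution of an arbitrary growing graph can be evaluated at any vertex, to accuracy $\varepsilon$, in amortized time $\varepsilon^{-2}m^{o(1)}$. The method removes the bias of a coarse random hierarchy by extrapolation and relies on the maximum principle to control the variance. Under the OMv conjecture, a polynomial dependence on $1/\varepsilon$ is unavoidable.

Our bounds leave the optimal exponent of $1/\varepsilon$ between one and two. We also leave open whether the same pointwise guarantee holds when examples are deleted, or when nature adapts to the predictions without a margin.
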